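# Best Possible Optimal Value Differential Stability Bounds of Every Order Under a Directional Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the Dini directional derivatives of the optimal value of a continuously differentiable parametric program in terms of the Taylor polynomials, of any degree $r$ for which they exist, of the unperturbed problem functions. The feasible sets are assumed uniformly compact, and a directional form of the Mangasarian–Fromovitz condition is assumed at each solution. No growth condition is imposed, and solutions need not be isolated. The bounds tighten as $r$ increases, and for $r=1$ they imply those of Fiacco and of Gauvin and Dubeau. They are best possible: given the Taylor data at a solution, one program with those data and no other solution attains both bounds in every direction that satisfies the qualification. For twice differentiable data the bounds have explicit formulas, and the lower one involves critical multipliers.

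## 1. Introduction

Gauvin and Tolle [10] bounded the difference quotients of the optimal value $f^*$ of a nonlinear program under right-hand side perturbations. Fiacco [7, Theorem 4.10] and Gauvin and Dubeau [8] extended the bounds to general perturbations. Under uniform compactness and the Mangasarian–Fromovitz constraint qualification (MFCQ), their result, in the notation of Section 2, is

$$
\inf_{x\in S(0)}\ \min_{K(x)}\nabla_\varepsilon L\,z\ \le\ D_-(z)\ \le\ D^+(z)\ \le\ \inf_{x\in S(0)}\ \max_{K(x)}\nabla_\varepsilon L\,z. \tag{1.1}
$$

Later work has weakened the constraint qualification; see Gollan [11] and Bai and Ye [1]. Other work addresses the gap that (1.1) leaves when multipliers are not unique. Janin [14] closed the gap under a constant rank condition. Gauvin and Janin [9] and Bonnans, Ioffe and Shapiro [3] closed it under second-order sufficient conditions. Rockafellar [17, 18] and Gollan [11] refined the estimates by using multipliers that satisfy second- or higher-order necessary conditions.

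This paper determines how far the gap can be narrowed by derivatives of a given order at a solution. Theorem 4.3 gives bounds of every order, assuming uniform compactness, Gollan's directional form of MFCQ, and the existence of the relevant Taylor expansions. Theorem 4.4 shows that, for each set of Taylor data, neither bound can be improved. Together they give a necessary and sufficient condition for the Taylor data at a unique solution to force directional differentiability.

Theorem 4.6 evaluates the bounds for twice differentiable data. For such data and under MFCQ, Corollary 4.7 shows that $f^*$ is directionally differentiable if each direction in which second-order sufficiency fails has at most one critical multiplier.

The elimination of the equalities follows [7]. The upper bound of order two is the known one; see [3, 9] and [4, Chapter 4]. The main contributions are the lower bounds and the attainment theorem.

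## 2. Notation and Definitions

We study

$$
\min_x f(x,\varepsilon)\quad\text{s.t.}\quad g(x,\varepsilon)\ge0,\quad h(x,\varepsilon)=0, \tag*{$P(\varepsilon)$}
$$

where $f$, $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_p)$ are $C^1$ on $E^n\times E^k$, and $p<n$. The feasible set, solution set and optimal value are $R(\varepsilon)$, $S(\varepsilon)$ and $f^*(\varepsilon)$. We call $R$ *uniformly compact* if one compact set contains $R(\varepsilon)$ for all $\varepsilon$ near $0$.

The Lagrangian is $L=f-\mu\cdot g+\omega\cdot h$, and $K(x)$ is the set of Kuhn–Tucker vectors $(\mu,\omega)$ of $P(0)$ at $x$. For $z\in E^k$ put

$$
D_-(z)=\liminf_{\beta\to0^+}\frac{f^*(\beta z)-f^*(0)}{\beta},\qquad
D^+(z)=\limsup_{\beta\to0^+}\frac{f^*(\beta z)-f^*(0)}{\beta}.
$$

**Definition 2.1** (Gollan [11]). Condition CQ($z$) holds at $\bar x\in R(0)$ if, at $(\bar x,0)$, the matrix $\nabla_xh$ has rank $p$ and some $y$ satisfies

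$$
\nabla_xh\,y+\nabla_\varepsilon h\,z=0,\qquad \nabla_xg_i\,y+\nabla_\varepsilon g_i\,z>0\quad\text{for each binding } g_i.
$$

MFCQ is CQ($0$), and it implies CQ($z$) for every $z$.

**Definition 2.2.** Let $r,s$ be integers with $1\le s\le\min\{r,2\}$. A map $\psi$ is of *type $(r,s)$* at $\bar x$ if it is $C^s$ near $\bar x$ and some polynomial map $\hat\psi$ of degree at most $r$ satisfies

$$
\nabla^i(\psi-\hat\psi)(x)=o(|x-\bar x|^{r-i}),\qquad 0\le i\le s.
$$

The program is of type $(r,s)$ at $\bar x$ if $f(\cdot,0)$, $h(\cdot,0)$ and the binding $g_i(\cdot,0)$ are. Its *$r$-jet* at $\bar x$ consists of the polynomials of these functions, together with the $\varepsilon$-gradients of $f$, $h$ and the binding $g_i$ at $(\bar x,0)$.

Every program is of type $(1,1)$. Type $(2,1)$ means twice differentiability in $x$ at $\bar x$ for $\varepsilon=0$. Data of class $C^r$, $r\ge2$, are of both types $(r,1)$ and $(r,2)$.

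We use three standard facts about semialgebraic sets [2, Chapter 2].

- A set defined from polynomial inequalities by logical operations and real quantifiers is semialgebraic.
- A semialgebraic subset of the line is a finite union of points and intervals.
- A semialgebraic function that tends to $0$ as $t\to0^+$ is $O(t^\alpha)$ for some $\alpha>0$.

For a vector $y$ of function values, $M(y)=\max_iy_i$ and $|y|=\max_i|y_i|$. Variables carry the Euclidean norm and matrices the induced norm. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $e_0=(1,0,\dots,0)$.

Section 3 reduces the program to a polynomial map and defines the bounds. Section 4 proves their validity and attainment. Section 5 gives examples, and Section 6 compares the results with earlier ones.

## 3. Reduction to a Polynomial Problem

Throughout this section, $\bar x\in S(0)$ satisfies CQ($z$), and the program is of type $(r,s)$ at $\bar x$. Let $g_1,\dots,g_q$ be the binding constraints.

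Split $x=(x_D,x_I)$ so that $\nabla_{x_D}h(\bar x,0)$ is nonsingular. Near $(\bar x,0)$, the solutions of $h=0$ are given by a $C^1$ map $x=X(u,\varepsilon)$, where $u=x_I-\bar x_I$. Define, with components numbered $0,\dots,q$,

$$
\Phi(u,\varepsilon)=\big(f-f^*(0),-g_1,\dots,-g_q\big)\big(X(u,\varepsilon),\varepsilon\big),
$$

$$
\varphi=\Phi(\cdot,0),\qquad A=\nabla\varphi(0),\qquad b=\nabla_\varepsilon\Phi(0,0)z,\qquad c(v)=b-ve_0.
$$

For small $(u,\varepsilon)$, the point $X(u,\varepsilon)$ is feasible with objective value at most $f^*(0)+t$ exactly when $\Phi(u,\varepsilon)\le te_0$. Optimality of $\bar x$ and continuous differentiability give

$$
M(\varphi(u))\ge0\ \text{ near }0,\qquad \Phi(u,\beta z)=\varphi(u)+\beta b+o(\beta)\ \text{ as }(u,\beta)\to0. \tag{3.1}
$$

Let $w_0=y_I$, with $y$ as in Definition 2.1. For a sufficiently large $v_0$,

$$
Aw_0+c(v_0)<0. \tag{3.2}
$$

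The normalized Fritz John multipliers form the polytope

$$
\Lambda=\{\lambda\ge0:\ \lambda\cdot\mathbf 1=1,\ A^{\mathsf T}\lambda=0\}.
$$

Its elements with $\lambda_0>0$ correspond to those of $K(\bar x)$ through $\mu_i=\lambda_i/\lambda_0$ and $\nabla_{x_D}L=0$. Under MFCQ every element has $\lambda_0>0$. For corresponding multipliers,

$$
\lambda\cdot\Phi(u,\varepsilon)/\lambda_0=L(X(u,\varepsilon),\mu,\omega,\varepsilon)-f^*(0). \tag{3.3}
$$

For $\lambda\in\Lambda$ with $\lambda_0>0$, put $\ell(\lambda)=\lambda\cdot b/\lambda_0$. By (3.3) this equals $\nabla_\varepsilon L\,z$. If $\lambda_0=0$, then $\lambda\cdot b<0$ by (3.2), and we put $\ell(\lambda)=-\infty$. In both cases,

$$
\ell(\lambda)\le v\iff\lambda\cdot c(v)\le0,\qquad \ell(\lambda)<v\iff\lambda\cdot c(v)<0. \tag{3.4}
$$

**Lemma 3.1.** The map $\varphi$ is of type $(r,s)$ at $0$. Its polynomial, denoted by $T$, and the matrix $\nabla_\varepsilon\Phi(0,0)$ are determined by the $r$-jet.

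*Proof.* Let $\hat X$ and $\hat\varphi$ be the analytic maps obtained by reducing $\hat f,\hat g,\hat h$ in the same way. Since $\hat h(X(u,0))=o(|u|^r)$ and $\nabla_{x_D}\hat h$ is nonsingular, $X(u,0)-\hat X(u)=o(|u|^r)$. Hence each problem function $\psi$ satisfies

$$
(\nabla^i\psi)(X(u,0))-(\nabla^i\hat\psi)(\hat X(u))=o(|u|^{r-i}),\qquad i\le s.
$$

By implicit differentiation, $\nabla^i\varphi$ is a smooth function of the derivatives of order at most $i$ of the problem functions. The same function of the polynomial data gives $\nabla^i\hat\varphi$. Thus $\nabla^i(\varphi-\hat\varphi)=o(|u|^{r-i})$, and $T$ is the Taylor polynomial of $\hat\varphi$ of degree $r$. The assertion about $\nabla_\varepsilon\Phi$ follows from the chain rule. ∎

The next lemma removes errors of size $o(\beta)$. It plays the role of [7, Theorem 3.3].

**Lemma 3.2.** For $v<v'$ there are $\theta,\gamma>0$ with the following property. Let $\psi$ be $C^1$ near $0$ with $\nabla\psi(0)=A$. Suppose that $u_j\to0$, $\beta_j\to0^+$ and $\psi(u_j)+\beta_jc(v)\le o(\beta_j)$. Put

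$$
u_j'=u_j+\theta\beta_jw_0,\qquad \beta_j'=(1+\theta)\beta_j.
$$

Then $\psi(u_j')+\beta_j'c(v')\le-\gamma\beta_j'\mathbf 1$ for large $j$. If $\psi=\varphi$, then also $f^*(\beta_j'z)\le f^*(0)+v'\beta_j'$ for large $j$.

*Proof.* Choose $\theta>0$ with $v+\theta v_0\le(1+\theta)v'$. Then

$$
\psi(u_j')+\beta_j'c(v')\le\psi(u_j)+\beta_jc(v)+\theta\beta_j\big(Aw_0+c(v_0)\big)+o(\beta_j).
$$

The first assertion follows from (3.2), and the second from (3.1). ∎

**Definition 3.3.** The *upper bound of order $r$*, written $\overline v_r=\overline v_r(\bar x,z)$, is the infimum of those $v$ for which there are $\beta_j\to0^+$ and $u_j$ with

$$
|u_j|^r=O(\beta_j),\qquad T(u_j)+\beta_jc(v)\le0.
$$

The choice $u_j=\beta_jw_0$ shows that $\overline v_r\le v_0$. The value $-\infty$ is allowed.

For small $u$, let $\Omega(u)=|u|^r/\log(1/|u|)$, with $\Omega(0)=0$. Then $\nabla^i\Omega(u)=o(|u|^{r-i})$ for $i\le r$.

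**Lemma 3.4.**

(a) $M(T(u))\ge-\Omega(u)/2$ near $0$.

(b) Suppose that $u_j\to0$, $\beta_j\to0^+$, $\Omega(u_j)=O(\beta_j)$ and $T(u_j)+\beta_jc(v)\le o(\beta_j)$. Then $\overline v_r\le v$.

*Proof.* Let $Z$ be a semialgebraic set of pairs $(u,\beta)$ with $\beta>0$, on which $\beta=o(|u|^r)$ as $(u,\beta)\to0$. We claim that $\beta=o(\Omega(u))$ there. Restrict $Z$ to a small box in which $\beta\le|u|^r$. The function

$$
t\mapsto\sup\big(\{0\}\cup\{\beta/t^r:(u,\beta)\in Z,\ |u|=t\}\big)
$$

is semialgebraic and tends to $0$. It is therefore $O(t^\alpha)$ for some $\alpha>0$, which proves the claim.

For (a), apply the claim to $Z=\{0<\beta\le-M(T(u))\}$. Its hypothesis holds by (3.1) and Lemma 3.1.

For (b), suppose $v<v'<\overline v_r$. By Definition 3.3, the claim applies to $Z=\{\beta>0,\ T(u)+\beta c(v')\le0\}$. Lemma 3.2 gives points $(u_j',\beta_j')\in Z$ tending to $0$, with $|u_j'|\le2\max\{|u_j|,\theta|w_0|\beta_j\}$. Near $0$, the function $\Omega$ increases with $|u|$ and satisfies $\Omega(2u)=O(\Omega(u))$ and $\Omega(u)\le|u|$. Hence $\Omega(u_j')=O(\beta_j')$, contradicting the claim. ∎

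The lower bound uses the multipliers at new minimizers that appear near $0$ when $T$ is changed by an amount too small to affect the jet.

**Definition 3.5.** Let $0<\rho=|u|\le\eta$ and $B_u=\{w:|w-u|\le\rho/2\}$. An *$\eta$-model centered at $u$* is a map

$$
F(w)=T(w)+y+G(w-u)+\eta\rho^{r-s}|w-u|^s\,\mathbf 1,
$$

where the vector $y$ and matrix $G$ satisfy $|y|\le\eta\rho^r$ and $|G|\le\eta\rho^{r-1}$, and where $M(F(w))\ge M(F(u))=0$ on $B_u$. A vector $\lambda$ is a *multiplier of $F$* if

$$
V_F(e):=\min_{w\in B_u}M(F(w)+e)\ \ge\ \lambda\cdot e-o(|e|)\qquad\text{as }e\to0.
$$

Let $\Lambda_{r,s}$ be the set of limits of multipliers of $\eta_j$-models with $\eta_j\to0$.

Increasing $\eta$ while keeping $u,y,G$ fixed gives another model and preserves every multiplier.

**Lemma 3.6.** A multiplier $\lambda$ of an $\eta$-model centered at $u$ satisfies $\lambda\ge0$, $\lambda\cdot\mathbf 1=1$ and

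$$
T(u)\le\eta\rho^r\mathbf 1,\qquad |T_i(u)|\le\eta\rho^r\ \text{ if }\lambda_i>0,\qquad |\nabla T(u)^{\mathsf T}\lambda|\le2\eta\rho^{r-1}. \tag{3.5}
$$

In particular, $\Lambda_{r,s}\subset\Lambda$.

*Proof.* Since $M(F(u)+e)\ge V_F(e)$, the vector $\lambda$ is a subgradient of the convex function $M$ at $F(u)=T(u)+y\le0$. It therefore lies in the unit simplex and is supported where $F_i(u)=0$. This gives the first two relations.

For $e=F(u)-F(w)$ we have $V_F(e)\le0$. Hence $\lambda\cdot(F(w)-F(u))\ge-o(|w-u|)$, which gives the third. ∎

The *lower bound of type $(r,s)$* is

$$
\underline v_{r,s}=\underline v_{r,s}(\bar x,z)=\min\Big\{\overline v_r,\ \inf_{\lambda\in\Lambda_{r,s}}\ell(\lambda)\Big\},\qquad \inf\emptyset=+\infty. \tag{3.6}
$$

Both bounds are defined by formulas with real quantifiers in $b$ and the coefficients of $T$. They therefore depend semialgebraically on $z$ and the $r$-jet.

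The following lemma is the main step toward the lower bound.

**Lemma 3.7.** Let $c\in E^{q+1}$. Suppose that $u_j\to0$, $0<\beta_j=o(|u_j|^r)$ and $M(\varphi(u_j)+\beta_jc)<0$. Then $\lambda\cdot c\le0$ for some $\lambda\in\Lambda_{r,s}$.

*Proof.* Fix a large $j$ and write $\beta=\beta_j$, $t=|u_j|$ and $\tau=(\beta/t^r)^{1/2}$. Order symbols in these quantities refer to $j\to\infty$, so $\tau=o(1)$. Put

$$
\pi(w)=\tau t^{r-s}|w-u_j|^s,\qquad W(e)=\min_{|w|\le3t}\big\{M(\varphi(w)+e)+\pi(w)\big\}.
$$

The function $W$ is $1$-Lipschitz, and $W(\beta c)<0\le W(0)$.

By the theorems of Rademacher and Fubini, for almost every $\tilde e$ the function $W$ is differentiable at almost every point of the segment from $\tilde e$ to $\tilde e+\beta c$. For small $\tilde e$ we also have $W(\tilde e+\beta c)<W(\tilde e)$. Integration along such a segment gives a point $e$ of differentiability with

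$$
|e|\le(1+|c|)\beta,\qquad \lambda^j\cdot c<0,\quad\text{where }\lambda^j=\nabla W(e).
$$

Since $-|e|\le W(e)\le|e-\beta c|$, we have $W(e)=O(\beta)$.

Let $u$ attain the minimum defining $W(e)$. By (3.1), $\pi(u)\le W(e)+|e|=O(\beta)$, so $|u-u_j|^s=O(\tau t^s)$. Thus $\rho=|u|$ satisfies $\rho/t\to1$, and $B_u\subset\{|w|\le3t\}$. Define

$$
\Psi(w)=\varphi(w)+e+\big(\pi(w)-W(e)\big)\mathbf 1.
$$

Then $M(\Psi(u))=0$, and for all $w\in B_u$ and all $e'$,

$$
M(\Psi(w)+e')\ge W(e+e')-W(e). \tag{3.7}
$$

Let $y=\Psi(u)-T(u)$. By Lemma 3.1 and the estimates above, $y=o(\rho^r)$.

- If $s=1$, then $\Psi-T$ has Lipschitz constant $o(\rho^{r-1})$ on $B_u$. Take $G=0$.
- If $s=2$, take $G=\nabla(\Psi-T)(u)$. Then $G=o(\rho^{r-1})$, and $\nabla^2(\Psi-T)=o(\rho^{r-2})$ on $B_u$.

In either case there are $\eta_j\to0$ for which the size conditions of Definition 3.5 hold and the resulting map $F$ satisfies $F\ge\Psi$ on $B_u$, with $F(u)=\Psi(u)$. By (3.7), $F$ is an $\eta_j$-model and $\lambda^j$ is a multiplier of it. By Lemma 3.6 the $\lambda^j$ are bounded, and any limit point has the required property. ∎

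## 4. Bounds of Order $r$ on the Variation of the Optimal Value

**Theorem 4.1.** If CQ($z$) holds at $\bar x\in S(0)$ and the program is of type $(r,s)$ there, then $D^+(z)\le\overline v_r(\bar x,z)$.

*Proof.* Let $\overline v_r<v<v'$. For some $N$, the set

$$
\{\beta>0:\ \text{some }u\text{ satisfies }|u|^r\le N\beta\text{ and }T(u)+\beta c(v)\le0\}
$$

accumulates at $0$. Being semialgebraic, it contains an interval $(0,\beta_0)$. The corresponding points satisfy $\varphi(u)+\beta c(v)\le o(\beta)$, because $\varphi-T=o(|u|^r)$.

Given any sequence $\beta_j'\to0^+$, apply Lemma 3.2 with $\beta_j=\beta_j'/(1+\theta)$. This gives $D^+(z)\le v'$. ∎

**Theorem 4.2.** Suppose that $R(0)\ne\emptyset$, that $R$ is uniformly compact, and that CQ($z$) holds at each point of $S(0)$. Then some $\bar x\in S(0)$ satisfies $D_-(z)\ge\underline v_{r,s}(\bar x,z)$ for every type $(r,s)$ that the program has at $\bar x$.

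*Proof.* The set $S(0)$ is nonempty, so $D_-(z)<+\infty$ by Theorem 4.1. Choose $\beta_j\to0^+$ along which the difference quotient tends to $D_-(z)$, and choose $x_j\in S(\beta_jz)$. Along a subsequence, $x_j\to\bar x\in R(0)$. Since $\limsup f^*(\beta_jz)\le f^*(0)$, we have $\bar x\in S(0)$.

Reduce the variables at $\bar x$, and write $x_j=X(u_j,\beta_jz)$. Let $D_-(z)<v<v'$. By (3.1),

$$
\varphi(u_j)+\beta_jc(v)\le o(\beta_j).
$$

If $|u_j|^r=O(\beta_j)$ along a subsequence, we may replace $\varphi$ by $T$ along it. Lemma 3.4(b) then gives $\overline v_r\le v$.

Otherwise $\beta_j=o(|u_j|^r)$. The points given by Lemma 3.2 then satisfy $|u_j'|/|u_j|\to1$ and $M(\varphi(u_j')+\beta_j'c(v'))<0$. By Lemma 3.7 and (3.4), some $\lambda\in\Lambda_{r,s}$ has $\ell(\lambda)\le v'$.

In both cases $\underline v_{r,s}\le v'$. Now let $v'$ decrease to $D_-(z)$. ∎

Combining the two theorems gives the bounds.

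**Theorem 4.3.** Suppose that $R(0)\ne\emptyset$ and that $R$ is uniformly compact. At each $x\in S(0)$, let CQ($z$) hold and let the program be of type $(r,s)$, where $r$ and $s$ may depend on $x$. Then

$$
\inf_{x\in S(0)}\underline v_{r,s}(x,z)\ \le\ D_-(z)\ \le\ D^+(z)\ \le\ \inf_{x\in S(0)}\overline v_r(x,z). \tag{4.1}
$$

We next show that neither bound can be improved, whatever the jet.

**Theorem 4.4.** Let the program be of type $(r,s)$ at $\bar x\in S(0)$, and let CQ($z$) hold there for at least one $z$. There is a program $P^\circ(\varepsilon)$ with the following properties.

(i) It is of type $(r,s)$ at $\bar x$ and has the same $r$-jet there. If $s=2$, its functions are $C^r$.

(ii) Its feasible sets are uniformly compact, and $\bar x$ is the only solution of $P^\circ(0)$.

(iii) For every $z$ satisfying CQ($z$) at $\bar x$, its Dini derivatives are

$$
D_-(z)=\underline v_{r,s}(\bar x,z),\qquad D^+(z)=\overline v_r(\bar x,z).
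$$

*Proof.* We construct a reduced map $\varphi^\circ$ by altering $T+\Omega\mathbf 1$ on a sequence of disjoint balls. If $\Lambda_{r,s}$ is empty, no alteration is made. The two bounds then coincide, and Step 2 together with Theorem 4.3 suffices.

Otherwise the set

$$
\mathcal O=\{c:\ \lambda\cdot c<0\text{ for some }\lambda\in\Lambda_{r,s}\}
$$

is nonempty. Choose $c_j\in\mathcal O$ so that each point of $\mathcal O$ is the limit of a subsequence. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $\{|w|\le1/4\}$ and supported in $\{|w|<1/2\}$.

*Step 1: the alterations.* Start with small $\rho_0,\alpha_0>0$. At stage $j\ge1$ put $\eta=1/j$. By Definition 3.5 and the remark following it, there are $\eta$-models with centers arbitrarily near $0$ that have a multiplier $\lambda$ with $\lambda\cdot c_j<0$. Choose such a model $F$, with data $u_j,y,G$, so that $\rho=\rho_j=|u_j|$ satisfies

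$$
\rho_j<\rho_{j-1}/4,\qquad (2\rho_j)^r\le\alpha_{j-1},\qquad \Omega\le\eta\rho^r\ \text{ on }B_j:=B_{u_j}.
$$

The first condition makes the balls disjoint. By the multiplier property, we can choose $\beta_j>0$ with

$$
\beta_j(1+|c_j|)\le\eta\rho^r/2,\qquad \kappa:=V_F(-\beta_jc_j)>0.
$$

If $s=2$, let $\nu(d)=|d|^2$. If $s=1$, let $\nu(d)=(|d|^2+\tau^2)^{1/2}-\tau$, where $\tau>0$ satisfies $64\eta\rho^{r-1}\tau\le\min\{\kappa/2,\eta\rho^r\}$. Put

$$
Y(w)=y+G(w-u_j)-\beta_jc_j+64\eta\rho^{r-s}\nu(w-u_j)\mathbf 1.
$$

On $B_j$ we have $T+Y\ge F-\beta_jc_j-(\kappa/2)\mathbf 1$, so $M(T+Y)\ge\kappa/2$. Where $\rho/4\le|w-u_j|\le\rho/2$, we have

$$
Y\ge\big(4-1-\tfrac12-\tfrac12\big)\eta\rho^r\mathbf 1\ge\Omega\mathbf 1.
$$

On $B_j$ define

$$
\varphi^\circ(w)=T(w)+\Omega(w)\mathbf 1+\chi\Big(\frac{w-u_j}{\rho}\Big)\big(Y(w)-\Omega(w)\mathbf 1\big).
$$

The two preceding estimates and Lemma 3.4(a) show that $M(\varphi^\circ)>0$ on $B_j$. At the center,

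$$
\varphi^\circ(u_j)+\beta_jc_j=F(u_j)\le0. \tag{4.2}
$$

Complete the stage by choosing $0<\alpha_j\le\alpha_{j-1}/2$ with

$$
M(\varphi^\circ)\ge j\alpha_j\quad\text{on }B_1\cup\dots\cup B_j. \tag{4.3}
$$

Outside the balls, let $\varphi^\circ=T+\Omega\mathbf 1$.

*Step 2: the program.* For small $w\ne0$, the map $\varphi^\circ$ is smooth and $M(\varphi^\circ(w))>0$. On $B_j$ we have $\nabla^iY=O(\rho_j^{r-i}/j)$, for $i\le1$ if $s=1$ and for $i\le r$ if $s=2$. For the same $i$, the product rule gives

$$
\nabla^i(\varphi^\circ-T)(w)=o(|w|^{r-i}).
$$

Thus $\varphi^\circ$ is of type $(r,s)$ with polynomial $T$, and it is $C^r$ if $s=2$.

Let $\delta=\varphi^\circ-\hat\varphi$, with $\hat\varphi$ as in Lemma 3.1, cut off smoothly outside a neighborhood of $0$. With $\varepsilon$-gradients taken at $(\bar x,0)$, set

$$
\begin{aligned}
f^\circ&=\hat f(x)+\nabla_\varepsilon f\,\varepsilon+\delta_0(x_I-\bar x_I),\\
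g_i^\circ&=\hat g_i(x)+\nabla_\varepsilon g_i\,\varepsilon-\delta_i(x_I-\bar x_I),\qquad i=1,\dots,q,\\
h^\circ&=\hat h(x)+\nabla_\varepsilon h\,\varepsilon.
\end{aligned}
$$

Replace the nonbinding constraints by one that confines $x$ to a small ball about $\bar x$. The resulting program has reduced map $\varphi^\circ$ and satisfies (i) and (ii).

Fix $z$ satisfying CQ($z$). By Theorem 4.3, it remains to prove $D_-(z)\le\underline v_{r,s}$ and $D^+(z)\ge\overline v_r$ for this program.

*Step 3: the lower bound is attained.* Suppose $v>\ell(\lambda)$ for some $\lambda\in\Lambda_{r,s}$. By (3.4), $c(v)\in\mathcal O$, so $c_j\to c(v)$ along a subsequence. Along it, (4.2) gives $\varphi^\circ(u_j)+\beta_jc(v)\le o(\beta_j)$. Lemma 3.2 yields $D_-(z)\le v$. Since also $D_-(z)\le\overline v_r$, we obtain $D_-(z)\le\underline v_{r,s}$.

*Step 4: the upper bound is attained.* Let $v>D^+(z)$. As in Theorem 4.2, solutions of $P^\circ(\alpha_jz)$ exist for large $j$ and converge to $\bar x$. Their reduced coordinates $w_j\to0$ satisfy

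$$
\varphi^\circ(w_j)+\alpha_jc(v)\le o(\alpha_j).
$$

Hence $M(\varphi^\circ(w_j))=O(\alpha_j)$. By (4.3), $w_j\notin B_1\cup\dots\cup B_j$ for large $j$. Two possibilities remain.

- If $w_j$ lies in a later ball, then $|w_j|^r\le\alpha_j$, so $\varphi^\circ(w_j)-T(w_j)=o(\alpha_j)$.
- If $w_j$ lies in no ball, then $T(w_j)\le\varphi^\circ(w_j)$, and $\Omega(w_j)\le2M(\varphi^\circ(w_j))$ by Lemma 3.4(a).

In both cases $\Omega(w_j)=O(\alpha_j)$ and $T(w_j)+\alpha_jc(v)\le o(\alpha_j)$. Lemma 3.4(b) gives $\overline v_r\le v$. ∎

The proof is unaffected if we add to the functions of $P^\circ$ any $C^1$ terms that vanish for $\varepsilon=0$ and have zero $\varepsilon$-gradient at $(\bar x,0)$. Higher derivatives involving $\varepsilon$ therefore cannot improve the bounds either.

**Corollary 4.5.** Let CQ($z$) hold at $\bar x\in S(0)$, and let the program be of type $(r,s)$ there.

(a) Every program with properties (i) and (ii) of Theorem 4.4 has $D_-(z)=D^+(z)$ if and only if $\ell(\lambda)\ge\overline v_r$ for all $\lambda\in\Lambda_{r,s}$. The common value is then $\overline v_r$.

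(b) If $(r',s')$ is a type with $r'\le r$ and $s'\le s$, then

$$
\underline v_{r',s'}\le\underline v_{r,s}\le\overline v_r\le\overline v_{r'}.
$$

(c) Under MFCQ, all these bounds lie between $\min_{K(\bar x)}\nabla_\varepsilon L\,z$ and $\max_{K(\bar x)}\nabla_\varepsilon L\,z$. Thus (4.1) implies (1.1).

*Proof.* Part (a) follows from Theorems 4.3 and 4.4. For (b), apply Theorem 4.3 with type $(r',s')$ to $P^\circ$.

For (c), note that $T(u)=Au$ when $r=1$. By Farkas' lemma, $Aw+c(v)\le0$ is solvable exactly when $\lambda\cdot c(v)\le0$ on $\Lambda$. Hence $\overline v_1=\max_\Lambda\ell$. Lemma 3.6 gives $\underline v_{1,1}\ge\min_\Lambda\ell$, and (b) completes the proof. ∎

We now evaluate the bounds for twice differentiable data. Write $T(u)=Au+Q(u)$ with $Q$ quadratic, and put

$$
H(\lambda)=\sum_i\lambda_i\nabla^2Q_i,\qquad C=\{d:Ad\le0\}.
$$

By (3.1), $M(Aw)\ge0$ for all $w$. Linear programming duality shows that $\Lambda\ne\emptyset$ and that

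$$
\sigma(y):=\max_{\lambda\in\Lambda}\lambda\cdot y=\min_wM(y+Aw). \tag{4.4}
$$

Call $d\in C\setminus\{0\}$ *degenerate* if $\sigma(Q(d))\le0$. For such $d$ let

$$
\Lambda(d)=\{\lambda\in\Lambda:\ d\cdot H(\lambda)d=0,\ \ \tilde d\cdot H(\lambda)d\ge0\text{ for all }\tilde d\in C\}.
$$

**Theorem 4.6.** If CQ($z$) holds at $\bar x\in S(0)$ and the program is of type $(2,1)$ there, then

$$
\overline v_2=\inf\{v:\ \sigma(Q(d)+c(v))\le0\text{ for some }d\in C\},\qquad
\Lambda_{2,1}=\bigcup_{d\text{ degenerate}}\Lambda(d).
$$

*Proof.* Take $v,u_j,\beta_j$ as in Definition 3.3. Along a subsequence, $u_j/\sqrt{\beta_j}\to d$, and $Au_j\le O(\beta_j)$ gives $d\in C$. Multiply $T(u_j)+\beta_jc(v)\le0$ by $\lambda/\beta_j$, with $\lambda\in\Lambda$, and pass to the limit. This gives $\sigma(Q(d)+c(v))\le0$.

Conversely, if this inequality holds for some $d\in C$, then (4.4) gives $w$ with $Aw+Q(d)+c(v)\le0$. The points $u=\sqrt\beta\,d+\beta w$ satisfy $T(u)+\beta c(v)\le o(\beta)$. By Lemma 3.4(b), $\overline v_2\le v$. This proves the first formula.

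Next let $\lambda\in\Lambda_{2,1}$ be the limit of multipliers $\lambda^j$ of models centered at $u_j$. We may assume that $u_j/|u_j|\to d$. The first relation in (3.5) gives $d\in C$ and, after multiplication by elements of $\Lambda$, $\sigma(Q(d))\le0$. The second gives $\lambda\cdot Q(u_j)=\lambda\cdot T(u_j)=o(|u_j|^2)$, so $d\cdot H(\lambda)d=0$. For $\tilde d\in C$, the third gives

$$
\tilde d\cdot H(\lambda^j)u_j\ \ge\ -\lambda^j\cdot A\tilde d-o(|u_j|)\ \ge\ -o(|u_j|).
$$

Hence $\lambda\in\Lambda(d)$.

Finally, let $d$ be a degenerate unit vector and let $\lambda\in\Lambda(d)$. The set $J=\{i:(Ad)_i=0\}$ contains the support of $\lambda$. Farkas' lemma gives $\xi\ge0$ with $H(\lambda)d+A^{\mathsf T}\xi=0$. Since $\xi\cdot Ad=0$, the vector $\xi$ is also supported in $J$. Thus the linear program

$$
\min_w\ w\cdot H(\lambda)d\quad\text{s.t.}\quad (Aw+Q(d))_i\le0,\quad i\in J,
$$

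has a feasible dual. It is itself feasible by (4.4). Let $\bar w$ be optimal, and replace $\xi$ by a dual optimal solution. Both $\lambda$ and $\xi$ are then orthogonal to $Ad$ and to $A\bar w+Q(d)$.

For small $t>0$ put

$$
u=td+t^2\bar w,\qquad \rho=|u|,\qquad \lambda^t=\frac{\lambda+t\xi}{1+t\,\xi\cdot\mathbf 1}.
$$

There is $y=O(t^3)$ with $T(u)+y=tAd+t^2(A\bar w+Q(d))$. Consequently,

$$
T(u)+y\le0,\qquad \lambda^t\cdot(T(u)+y)=0,\qquad \nabla T(u)^{\mathsf T}\lambda^t=O(t^2).
$$

By Lemma 3.4(a), we can choose $\delta=\delta(t)\to0$ with $\delta\ge\rho$ and $M(T+y)\ge-\delta\rho^2$ on $B_u$. Let $\eta=\delta^{1/4}$ and

$$
F(w)=T(w)+y+\eta\rho|w-u|\mathbf 1.
$$

For small $t$ and $|w-u|\le\delta^{1/2}\rho$,

$$
\lambda^t\cdot F(w)\ge|w-u|\big(\eta\rho-O(\rho^2)-O(\delta^{1/2}\rho)\big)\ge0.
$$

On the rest of $B_u$ we have $M(F(w))\ge(\delta^{3/4}-\delta)\rho^2>0$. Hence $F$ is an $\eta$-model, and $V_F(e)\ge\lambda^t\cdot e$ for small $e$. Letting $t\to0$ gives $\lambda\in\Lambda_{2,1}$. ∎

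Under MFCQ these formulas are easily written in the original variables. At a solution $x$, the map $\nabla_uX(0,0)$ carries $C$ onto the critical cone

$$
C(x)=\{d:\ \nabla_xf\,d\le0,\ \ \nabla_xh\,d=0,\ \ \nabla_xg_i\,d\ge0\text{ for binding }g_i\}.
$$

By (3.3) and $\nabla_xL=0$, the form $H(\lambda)/\lambda_0$ corresponds to $\nabla^2_{xx}L$ on the kernel of $\nabla_xh$. A nonzero $d\in C(x)$ is therefore degenerate when $d\cdot\nabla^2_{xx}L\,d\le0$ throughout $K(x)$, that is, when second-order sufficiency fails along $d$. The set $\Lambda(d)$ becomes

$$
K(x,d)=\{(\mu,\omega)\in K(x):\ d\cdot\nabla^2_{xx}L\,d=0,\ \ \tilde d\cdot\nabla^2_{xx}L\,d\ge0\text{ for all }\tilde d\in C(x)\}.
$$

Its elements are critical multipliers in the sense of Izmailov and Solodov [13].

**Corollary 4.7.** Suppose that $R(0)\ne\emptyset$ and that $R$ is uniformly compact. At each $x\in S(0)$, let MFCQ hold and let the unperturbed functions be twice differentiable. Then (4.1) holds with

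$$
\overline v_2(x,z)=\inf_{d\in C(x)}\ \max_{K(x)}\Big\{\nabla_\varepsilon L\,z+\tfrac12\,d\cdot\nabla^2_{xx}L\,d\Big\}, \tag{4.5}
$$

$$
\underline v_{2,1}(x,z)=\min\Big\{\overline v_2(x,z),\ \inf_{d\text{ degenerate}}\ \inf_{K(x,d)}\nabla_\varepsilon L\,z\Big\}. \tag{4.6}
$$

If $\nabla_\varepsilon L\,z$ is constant on each set $K(x,d)$ with $x\in S(0)$ and $d$ degenerate, then the directional derivative exists and equals $\inf_{x\in S(0)}\overline v_2(x,z)$. In particular, this holds for every $z$ if each of these sets has at most one element.

*Proof.* The formulas restate Theorem 4.6. For the remaining assertions it suffices to prove, for degenerate $d$ with $K(x,d)\ne\emptyset$, that

$$
\overline v_2(x,z)\le\max_{K(x,d)}\nabla_\varepsilon L\,z. \tag{4.7}
$$

Let $K_0$ be the face of the polytope $K(x)$ on which $d\cdot\nabla^2_{xx}L\,d=0$. Use the direction $(d+t\tilde d)/\sqrt t$ in (4.5), with $\tilde d\in C(x)$, and let $t\to0^+$. At vertices outside $K_0$ the expression in braces tends to $-\infty$. Therefore

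$$
\overline v_2(x,z)\le\inf_{\tilde d\in C(x)}\ \max_{K_0}\big\{\nabla_\varepsilon L\,z+\tilde d\cdot\nabla^2_{xx}L\,d\big\}.
$$

Both sets are convex, $K_0$ is compact, and the expression is affine in each argument. The minimax theorem lets us interchange the two operations. The infimum over $\tilde d$ equals $\nabla_\varepsilon L\,z$ on $K(x,d)$ and $-\infty$ elsewhere on $K_0$. This proves (4.7). ∎

## 5. Examples

**Example 5.1.** In this example both bounds improve strictly at order two and again at order three. Fix $a\in(1/3,2/3)$, take $z=1$, and consider

$$
\begin{aligned}
\min\ \ &x_4+x_1^2+x_2^2\\
\text{s.t.}\ \ &x_4\ge\varepsilon+x_3(2x_1-x_2)-(1-a)x_3^3,\\
&x_4\ge x_3(2x_2-x_1)+ax_3^3,\\
&x_1,x_2,x_3\ge0,\qquad |x|^2\le1.
\end{aligned}
$$

Combining the first two constraints with weights $\theta$ and $1-\theta$ gives

$$
x_4\ge\theta\varepsilon+x_3\big[(3\theta-1)x_1+(2-3\theta)x_2\big]+(a-\theta)x_3^3. \tag{5.1}
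$$

The choice $\theta=1/3$ shows that $S(0)=\{0\}$. MFCQ holds with the vector $(1,1,1,1)$. The multipliers are $(\theta,1-\theta,0,\dots,0)$ with $0\le\theta\le1$, and $\nabla_\varepsilon L=\theta$. Thus (1.1) gives the interval $[0,1]$.

At order two, $C(0)=\{d:d_1,d_2,d_3\ge0,\ d_4=0\}$ and

$$
\tfrac12\,d\cdot\nabla^2_{xx}L\,d=d_1^2+d_2^2+d_3\big[(3\theta-1)d_1+(2-3\theta)d_2\big].
$$

The only degenerate ray is generated by $d=(0,0,1,0)$, and $K(0,d)$ is given by $1/3\le\theta\le2/3$. By (4.7), $\overline v_2\le2/3$. Equality holds because the form is nonnegative on $C(0)$ for $\theta=2/3$. Corollary 4.7 therefore gives the interval $[1/3,2/3]$.

At order three, suppose that the objective and all constraint violations at $\varepsilon=0$ were at most $o(|x|^3)$ along a nonzero sequence $x\to0$. The combination (5.1) with $\theta=1/3$ would give

$$
x_1^2+x_2^2+|x_3|^3+|x_4|=o(|x|^3),
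$$

which is impossible. By (3.5), $\Lambda_{3,1}$ is empty, so the two bounds of order three coincide.

Their value is $a$. Indeed, for small $\varepsilon\ge0$, (5.1) with $\theta=a$ gives $f^*(\varepsilon)\ge a\varepsilon$, and the feasible point $(0,0,\varepsilon^{1/3},a\varepsilon)$ attains this value. Since the $2$-jet does not involve $a$, the interval $[1/3,2/3]$ cannot be shortened even for polynomial data.

**Example 5.2.** In this example the gap closes at order two without any growth condition. Consider

$$
\min\ x_3+\psi_0(x)\quad\text{s.t.}\quad x_3\ge\varepsilon+x_1x_2+\psi_1(x),\quad x_3\ge-x_1x_2+\psi_2(x),\quad |x|^2\le1.
$$

Assume that the $\psi_i$ are $C^1$, that $\psi_i(0)=0$ and $\nabla\psi_i(x)=o(|x|)$, and that $S(0)=\{0\}$.

The multipliers are $(\theta,1-\theta,0)$ with $0\le\theta\le1$, so (1.1) again gives $[0,1]$ for $z=1$. On $C(0)=\{d:d_3=0\}$ we have $\tfrac12d\cdot\nabla^2_{xx}L\,d=(2\theta-1)d_1d_2$. The degenerate directions lie on the first two coordinate axes. For each of them, $K(0,d)$ consists of the single multiplier with $\theta=1/2$. By Corollary 4.7, the directional derivative exists and equals

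$$
\inf_{d_1,d_2}\max\{z+d_1d_2,\ -d_1d_2\}=z/2.
$$

One admissible choice is $\psi_0=\exp(-1/|x|^2)$ and $\psi_1=\psi_2=0$. That program is nonconvex, violates the constant rank condition, and has no growth of finite order at its solution.

## 6. Related Results

For twice differentiable data under MFCQ, Corollary 4.7 contains two classical criteria. If the multiplier is unique, as in [7, Corollary 4.11], each $K(x,d)$ has at most one element. If the second-order sufficient condition holds, as in [3, 9], there are no degenerate directions. Example 5.2 satisfies neither criterion.

For a nonlinear program with a unique solution at which MFCQ holds, the estimates of Bai and Ye [1] reduce to (1.1). The bounds given here are therefore strictly sharper in both examples. Their work also treats general set constraints and other regularity conditions, which we do not. Mao and Ye [16] estimate directional subdifferentials of the value function in Asplund spaces.

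The refinements of Gollan [11] and Rockafellar [17, 18] are closest in purpose to ours. Theorem 4.4 gives a general comparison. Suppose an estimate at a unique solution depends only on the $r$-jet and is valid for all $C^r$ programs satisfying uniform compactness and CQ($z$). Then it is implied by (4.1) with $s=\min\{r,2\}$.

This comparison does not extend to estimates that use information outside the jet, such as convexity, constant rank [14], or other behavior of the constraint gradients at nearby points. We also do not assert that the extremal program can be taken $C^\infty$. For $r\ge3$, and for type $(2,2)$, the optimal multiplier set is given by the semialgebraic description in Definition 3.5. We have no general formula for it as explicit as Theorem 4.6.

Several devices in the proofs have earlier sources. Replacing a program by a maximum function in sensitivity analysis is an approach developed by Ioffe [12]. The penalty in Lemma 3.7 is used as in the variational principles of Ekeland [6] and of Borwein and Preiss [5]. The conditions (3.5), and the construction of counterexamples by alterations on a sequence of small balls, have counterparts in the theory of sufficiency of jets; see Kuo [15]. That theory asks when a jet determines a zero set up to homeomorphism, whereas Theorems 4.3 and 4.4 determine the extreme Dini derivatives of the optimal value that a jet allows.

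## References

1. Bai, K., and J. J. Ye, "Directional Derivative of the Value Function for Parametric Set-Constrained Optimization Problems," arXiv:2311.03604, 2023.
2. Bochnak, J., M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
3. Bonnans, J. F., A. D. Ioffe, and A. Shapiro, "Développement de solutions exactes et approchées en programmation non linéaire," *C. R. Acad. Sci. Paris, Série I*, 315, 1992.
4. Bonnans, J. F., and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
5. Borwein, J. M., and D. Preiss, "A Smooth Variational Principle with Applications to Subdifferentiability and to Differentiability of Convex Functions," *Trans. Amer. Math. Soc.*, 303, 1987.
6. Ekeland, I., "On the Variational Principle," *J. Math. Anal. Appl.*, 47, 1974.
7. Fiacco, A. V., "Optimal Value Differential Stability Bounds Under the Mangasarian-Fromovitz Constraint Qualification," Serial T-435, The George Washington University, 1980.
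8. Gauvin, J., and F. Dubeau, "Differential Properties of the Marginal Function in Mathematical Programming," *Mathematical Programming Study*, 19, 1982.
9. Gauvin, J., and R. Janin, "Directional Behaviour of Optimal Solutions in Nonlinear Mathematical Programming," *Mathematics of Operations Research*, 13, 1988.
10. Gauvin, J., and J. W. Tolle, "Differential Stability in Nonlinear Programming," *SIAM J. Control Optim.*, 15, 1977.
11. Gollan, B., "On the Marginal Function in Nonlinear Programming," *Mathematics of Operations Research*, 9, 1984.
12. Ioffe, A. D., "On Sensitivity Analysis of Nonlinear Programs in Banach Spaces: The Approach via Composite Unconstrained Optimization," *SIAM J. Optim.*, 4, 1994.
13. Izmailov, A. F., and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.
14. Janin, R., "Directional Derivative of the Marginal Function in Nonlinear Programming," *Mathematical Programming Study*, 21, 1984.
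15. Kuo, T.-C., "Characterizations of v-Sufficiency of Jets," *Topology*, 11, 1972.
16. Mao, W., and J. J. Ye, "Directional Subdifferentials of the Value Function in Asplund Spaces," arXiv:2608.20241, 2026.
17. Rockafellar, R. T., "Marginal Values and Second-Order Necessary Conditions for Optimality," *Mathematical Programming*, 26, 1983.
18. Rockafellar, R. T., "Directional Differentiability of the Optimal Value Function in a Nonlinear Programming Problem," *Mathematical Programming Study*, 21, 1984.
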